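# Short Regret Proofs for Model-free Reinforcement Learning in Infinite-horizon Average-reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Jafarnia-Jahromi, Luo, Sharma and Jain (2020) proved two regret bounds for model-free learning in average-reward Markov Decision Processes (MDPs): $\widetilde O(T^{2/3})$ for Optimistic Q-learning in weakly communicating MDPs, and $\widetilde O(\sqrt T)$ for MDP-OOMD in ergodic MDPs. We give short, self-contained proofs of both, with the same algorithms, assumptions and dependence on all parameters. The first proof sums a one-step identity for the count-weighted Q-table. It needs no discounted value function and uses concentration only once. The second proof works with finite rollouts and conditions on the times at which they start. It needs no bias functions and no auxiliary process.

## 1. Introduction

Model-free algorithms learn to act in an unknown MDP without estimating its transition kernel. For the average-reward criterion, Wei et al. (2020) analyzed two such algorithms, in their Theorems 1 and 5. Either could be called the main theorem of that paper, so we reprove both.

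Both original analyses introduce objects that the algorithms never use, and then compare them with the real ones. For Optimistic Q-learning, this is the optimal value function of a discounted MDP. For MDP-OOMD, these are the bias function of each policy played and an imaginary process that is repeatedly reset to stationarity. We show that none of them is needed. Table 1 summarizes the changes.

**Table 1.** Comparison of the analyses. Lemma numbers in the middle column refer to Wei et al. (2020).

| Task | Wei et al. (2020) | This work |
|---|---|---|
| **Optimistic Q-learning** | | |
| Relate the discounted and undiscounted MDPs | Lemma 2 | not needed |
| Control the Q-estimates | two-sided unrolled bound (Lemmas 10, 12) | lower bound only |
| Accumulate errors | rearranged triple sum (Lemma 3) | one telescoping identity |
| Convert Q-gaps to rewards | second martingale argument (Lemma 4) | not needed |
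| **MDP-OOMD** | | |
| Reduce to bandits | bias functions, their size and perturbation (Lemmas 7, 14, 15) | one identity for rollouts and a coupling |
| Analyze the estimator | imaginary process and change of measure on paths (Lemmas 6, 16) | Bayes' rule on one cycle |
| Analyze mirror descent | two Taylor arguments and a coupled induction (Lemmas 8, 17, 18) | one inequality from the optimality condition |

The only tools used without proof are the Bellman equation, Hoeffding's inequality and textbook facts about finite Markov chains.

## 2. Related Work

**Q-learning.** The step size, the bound on its weights and the inductive proof of optimism come from Jin et al. (2018), and were carried to discounted MDPs by Dong et al. (2019). The usual regret analysis unrolls the updates and exchanges the order of summation. Wei et al. (2020) and Liu and Su (2020) follow this route, and the recent exposition of Chen et al. (2026) also unrolls the updates. Zhang and Xie (2023) and Zamir et al. (2026) obtain $\widetilde O(\sqrt T)$ regret with more elaborate algorithms, and both use the discounted comparison of Wei et al. Agrawal and Agrawal (2025) obtain this rate under an additional recurrence assumption. These results concern other algorithms. We have not found the telescoping argument of Section 4.1 in the literature.

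Two of its ingredients are not new. Lemma 3 extracts a monotonicity argument from Wei et al. (2020). Lemma 2 uses the fact that a nonpositive solution of the undiscounted equation yields a subsolution of the discounted one, which is standard in vanishing-discount theory (e.g., Davini et al., 2016).

**Policy optimization.** Running an online learner at each state goes back to Even-Dar et al. (2009), and to Neu et al. (2013) for bandit feedback. Wei et al. (2021) give a variant for linear features, with a different algorithm and different assumptions. The imaginary-process analysis of the estimator is repeated by Bai et al. (2024) and Ganesh et al. (2024). We keep the insight of Wei et al. (2020) that a pause after each rollout decorrelates it from later waiting times, and combine it with the classical regeneration of a Markov chain at a fixed state.

Our treatment of mirror descent uses known ideas. The regret decomposition is that of Chiang et al. (2012) and Rakhlin and Sridharan (2013). Bounds like those in Lemma 6 are due to Wei and Luo (2018) and Bubeck et al. (2019). We derive them from the self-concordance inequality (Nesterov, 2004, Section 4.1), which takes one line for the log-barrier.

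## 3. Preliminaries

The MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and an unknown kernel $p$. At time $t$ the learner sees $s_t$, chooses $a_t$, earns $r_t=r(s_t,a_t)$ and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$. We write $(pf)(s,a)=\sum_{s'}p(s'|s,a)f(s')$.

In a weakly communicating MDP, the optimal average reward $J^*\in[0,1]$ does not depend on the initial state, and there are functions $q^*,v^*$ with

$$J^*+q^*=r+pv^*,\qquad v^*(s)=\max_a q^*(s,a) \tag{1}$$

(Puterman, 2014). The regret is $R_T=\sum_{t=1}^T(J^*-r_t)$.

We use Hoeffding's inequality in the following form. If $\xi_i$ are independent, have mean zero, and each lies in an interval of length $\sigma>0$, then for fixed weights $w_i$ and $b>0$,

$$\Pr\Big[\sum_i w_i\xi_i<-b\Big]\le\exp\Big(-\frac{2b^2}{\sigma^2\sum_i w_i^2}\Big).$$

## 4. Optimistic Q-Learning

Let $\sigma=\mathrm{sp}(v^*)=\max v^*-\min v^*$; any upper bound on it works equally well. Let $\iota=\ln(2T/\delta)$. Adding a constant to both $q^*$ and $v^*$, we may assume

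$$-\sigma\le v^*\le0.$$

**Algorithm 1: Optimistic Q-learning (Wei et al., 2020).** Given $H\ge2$ and $\delta\in(0,1)$, set

$$\gamma=1-\frac1H,\qquad \alpha_\tau=\frac{H+1}{H+\tau},\qquad b_\tau=4\sigma\sqrt{\frac{H\iota}{\tau}}.$$

Start with $Q_1=\hat Q_1\equiv H$. Write $\hat V_t(s)=\max_a\hat Q_t(s,a)$, and let $n_t(s,a)$ count the visits to $(s,a)$ before time $t$. For $t=1,\dots,T$:

1. Play $a_t\in\arg\max_a\hat Q_t(s_t,a)$ and observe $s_{t+1}$.
2. With $\tau=\tau_t=n_t(s_t,a_t)+1$, update the visited entry only:

$$\begin{aligned}Q_{t+1}(s_t,a_t)&=(1-\alpha_\tau)Q_t(s_t,a_t)+\alpha_\tau\big[r_t+\gamma\hat V_t(s_{t+1})+b_\tau\big],\\ \hat Q_{t+1}(s_t,a_t)&=\min\{\hat Q_t(s_t,a_t),\,Q_{t+1}(s_t,a_t)\}.\end{aligned}$$

**Theorem 1.** *In a weakly communicating MDP, for any $H\ge 2$, Algorithm 1 satisfies with probability at least $1-\delta$*

$$R_T\le\frac{3\sigma T}{2H}+12\sigma\sqrt{HSAT\iota}+2SAH.$$

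*In particular, when it is run with $H=\min\big\{\sqrt{\sigma T/(SA)},\ (T/(SA\ln\frac{4T}\delta))^{1/3}\big\}$,*

$$R_T=O\Big(\sqrt{\sigma SAT}+\sigma T^{2/3}\big(SA\ln\tfrac T\delta\big)^{1/3}\Big).$$

This is Theorem 1 of Wei et al. (2020), without its additional term $\sigma\sqrt{T\ln(1/\delta)}$.

### 4.1 Proof of Theorem 1

Since $R_T\le T$, we may assume $SA\le T$. Consider the potential

$$\Phi_t=\sum_{s,a}n_t(s,a)\,Q_t(s,a).$$

Its increment at time $t$ is $\tau_tQ_{t+1}(s_t,a_t)-(\tau_t-1)Q_t(s_t,a_t)$. Multiplying the update rule by $H+\tau_t$ and using $(H+1)\gamma=H-\frac1H$ therefore gives

$$(H+1)(r_t+b_{\tau_t})=\Phi_{t+1}-\Phi_t+H\big[Q_{t+1}(s_t,a_t)-\hat V_t(s_{t+1})\big]+\frac1H\hat V_t(s_{t+1}). \tag{2}$$

So if the Q-table stays high, the rewards and bonuses collected must have been high. The next two lemmas, proved in Appendix A, bound the right side from below.

**Lemma 2.** *If $SA\le T$, then with probability at least $1-\delta$ we have $Q_t\ge\hat Q_t\ge HJ^*+q^*$ for all $t\le T+1$.*

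**Lemma 3.** *On every trajectory, $\sum_{t=1}^T\big[Q_{t+1}(s_t,a_t)-\hat V_t(s_{t+1})\big]\ge-2SAH$.*

On the event of Lemma 2, Eq. (1) gives $\hat V_t\ge HJ^*-\sigma$ and

$$\Phi_{T+1}=\sum_{t=1}^TQ_{T+1}(s_t,a_t)\ge\sum_{t=1}^T\big[(H-1)J^*+r_t-\sigma\big].$$

Summing (2) over $t$, with $\Phi_1=0$, yields

$$(H+1)\sum_t(r_t+b_{\tau_t})\ge HTJ^*+\sum_tr_t-\Big(1+\frac1H\Big)\sigma T-2SAH^2.$$

Rearranging and dividing by $H$,

$$R_T\le\Big(1+\frac1H\Big)\Big(\frac{\sigma T}H+\sum_tb_{\tau_t}\Big)+2SAH.$$

Finally, $1+\frac1H\le\frac32$, and $\sum_t\tau_t^{-1/2}\le\sum_{s,a}2\sqrt{n_{T+1}(s,a)}\le2\sqrt{SAT}$ by Cauchy–Schwarz. This proves the first bound. The second follows by substituting $H$. ∎

## 5. $\widetilde O(\sqrt T)$ Regret for Ergodic MDPs

Now suppose that every randomized stationary policy $\pi$ induces an irreducible aperiodic chain. Denote its transition matrix by $P^\pi$, its stationary distribution by $\mu^\pi$, its expected one-step reward by $r^\pi$, and its average reward by $J^\pi=\langle\mu^\pi,r^\pi\rangle$. Let $\pi^*$ be optimal, let $\mu^*=\mu^{\pi^*}$, and define

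$$t_{\rm mix}=\max_\pi\min\Big\{t\ge1:\max_s\|(P^\pi)^t(s,\cdot)-\mu^\pi\|_1\le\tfrac14\Big\},$$

$$t_{\rm hit}=\max_{\pi,s}\frac1{\mu^\pi(s)},\qquad\rho=\max_\pi\sum_s\frac{\mu^*(s)}{\mu^\pi(s)}.$$

### 5.1 Policy Optimization via Optimistic OMD

Set

$$N=4t_{\rm mix}\log_2T,\qquad B=4Nt_{\rm hit}\log_2T,\qquad K=T/B.$$

As in the original, these are taken to be positive integers, so $T\ge B\ge16$. (Otherwise, round $N$ and then $B$ up. An incomplete last episode costs at most $B$, which the bounds below absorb.) We abbreviate $C=N+1$ and $\epsilon=T^{-2}$.

Let $\psi(x)=-\frac1\eta\sum_a\ln x(a)$, with Bregman divergence $D(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. For a positive vector $x$ in the simplex $\Delta_A$ and $g\in\mathbb R^A$, write

$$x\oplus g=\arg\max_{y\in\Delta_A}\{\langle y,g\rangle-D(y,x)\},\qquad\|g\|_x^2=\sum_ax(a)^2g(a)^2.$$

Note that $\|g\|_x\le\|g\|_\infty$. When the state $s$ is fixed, we write $\pi_k$ for $\pi_k(\cdot|s)$, and likewise for other vectors indexed by actions.

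**Algorithm 2: MDP-OOMD (Wei et al., 2020).** Start with $\pi_1=\pi_1'$ uniform. In episode $k=1,\dots,K$, follow $\pi_k$ for $B$ steps, numbered here $1,\dots,B$. Then, for each state $s$:

1. Let $\tau_1$ be the first visit to $s$, and $\tau_{i+1}$ the first visit at or after $\tau_i+2N$. Let $M$ be the number of $i$ with $\tau_i\le B-N$.
2. Set $\hat\beta_k=\frac1M\sum_{i=1}^My_i$, or $\hat\beta_k=0$ if $M=0$, where
$$y_i(a)=\frac{\mathbf 1[a_{\tau_i}=a]}{\pi_k(a|s)}\sum_{t=\tau_i}^{\tau_i+N}r_t.$$
3. Update $\pi'_{k+1}=\pi'_k\oplus\hat\beta_k$ and $\pi_{k+1}=\pi'_{k+1}\oplus\hat\beta_k$.

By construction, $\hat\beta_k\ge0$ and $\langle\pi_k,\hat\beta_k\rangle\le C$.

**Theorem 4.** *In an ergodic MDP, for any $0<\eta\le1/(8C)$, Algorithm 2 satisfies*

$$\mathbb E[R_T]=O\Big(\frac{BA\ln T}\eta+\frac{\eta N^3\rho T}B+\eta^3N^6T\Big).$$

*In particular, with $\eta=\min\big\{\frac1{270C},\ B\sqrt{A/(\rho TN^3)},\ (BA/(TN^6))^{1/4}\big\}$,*

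$$\mathbb E[R_T]=\widetilde O\Big(\sqrt{t_{\rm mix}^3\rho AT}+(t_{\rm mix}^3t_{\rm hit}A)^{3/4}T^{1/4}+t_{\rm mix}^2t_{\rm hit}A\Big).$$

This is Theorem 5 of Wei et al. (2020), with their learning rate. Their statement displays only the leading term. The bound derived in their Section 5.2 has exactly these three terms.

### 5.2 Proof of Theorem 4

The proof uses Lemmas 5–7, stated in Section 5.3. We work with the quantity that a rollout measures. Define

$$V_k=\sum_{j=0}^{N-1}(P^{\pi_k})^jr^{\pi_k}\in[0,N]^S,\qquad\beta_k=r+pV_k\in[0,C]^{S\times A}.$$

At every state $s$ we have $\langle\pi_k,\beta_k\rangle=V_k(s)+((P^{\pi_k})^Nr^{\pi_k})(s)$. Lemma 5 then gives

$$\big|\langle\pi_k(\cdot|s),\beta_k(s,\cdot)\rangle-V_k(s)-J^{\pi_k}\big|\le\epsilon. \tag{3}$$

By Lemma 6, $\|\pi_{k+1}-\pi_k\|_1\le8\eta C$ at every state. Hence $N$-step runs of the two policies from a common state can be coupled to differ with probability at most $8\eta CN$. Each run earns between $0$ and $N$, so

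$$\|\beta_{k+1}-\beta_k\|_\infty\le\|V_{k+1}-V_k\|_\infty\le8\eta C^3. \tag{4}$$

**Reduction to bandits.** Let

$$G_k=\sum_s\mu^*(s)\big\langle\pi^*(\cdot|s)-\pi_k(\cdot|s),\beta_k(s,\cdot)\big\rangle.$$

By stationarity of $\mu^*$, the terms involving $\pi^*$ sum to $J^*+\langle\mu^*,V_k\rangle$. Thus (3) gives $G_k\ge J^*-J^{\pi_k}-\epsilon$. For a time $t$ in episode $k$, (3) at $s_t$ gives $\mathbb E[r_t+V_k(s_{t+1})]\ge\mathbb E[V_k(s_t)+J^{\pi_k}]-\epsilon$. Together,

$$\mathbb E[J^*-r_t]\le\mathbb E\big[G_k+V_k(s_{t+1})-V_k(s_t)\big]+2\epsilon.$$

We sum over $t$, telescope within episodes and use (4) between episodes:

$$\mathbb E[R_T]\le B\sum_k\mathbb E[G_k]+8\eta C^3K+C. \tag{5}$$

**The bandit regret.** Fix $s$ and let $z=(1-\frac1T)\pi^*+\frac1{AT}\mathbf1$. In $\langle\pi^*-\pi_k,\beta_k\rangle$, replacing $\pi^*$ by $z$ costs at most $C/T$. Replacing $\beta_k$ by $\hat\beta_k$ then costs at most $8\epsilon C\le C/T$ in expectation, by Lemma 7. So Lemma 6 gives

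$$\sum_k\mathbb E\langle\pi^*-\pi_k,\beta_k\rangle\le\frac{2C}B+\frac{A\ln T}\eta+2\eta\sum_k\mathbb E\|\hat\beta_k-\hat\beta_{k-1}\|_{\pi_k}^2. \tag{6}$$

The norm is at most $C$ for $k=1$. For $k\ge2$, by (4) and $\pi_k\le2\pi_{k-1}$, it is at most

$$\|\hat\beta_k-\beta_k\|_{\pi_k}+8\eta C^3+2\|\hat\beta_{k-1}-\beta_{k-1}\|_{\pi_{k-1}}.$$

By Lemma 7 and the definition of $\rho$, its expected square, averaged over $s\sim\mu^*$, is $O(C^3\rho/B+\eta^2C^6)$. Averaging (6) over $s\sim\mu^*$ and substituting into (5),

$$\mathbb E[R_T]=O\Big(\frac{BA\ln T}\eta+\eta C^3\rho K+\eta^3C^6T+\eta C^2B+C\Big),$$

where we used $\rho\ge1$. The first term absorbs the last two because $\eta C\le1$. This proves the first bound. The second follows by substituting $\eta$, $N$ and $B$. ∎

### 5.3 Auxiliary Lemmas

The proofs are in Appendix B. The first lemma says that $N-1$ steps suffice to mix up to a multiplicative error.

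**Lemma 5.** *For all $\pi,s,s'$ and $n\ge N-1$, we have $|(P^\pi)^n(s,s')-\mu^\pi(s')|\le\epsilon\,\mu^\pi(s')$.*

The second is a deterministic statement about the update at one state.

**Lemma 6.** *Let $\eta\le1/(8C)$ and $\hat\beta_0=0$. At every state, $|\pi_{k+1}(a)-\pi_k(a)|\le8\eta C\,\pi_k(a)$ for all $k$ and $a$. Moreover, for every $z\in\Delta_A$ with $\min_az(a)\ge1/(AT)$,*

$$\sum_{k=1}^K\langle z-\pi_k,\hat\beta_k\rangle\le\frac{A\ln T}\eta+2\eta\sum_{k=1}^K\|\hat\beta_k-\hat\beta_{k-1}\|_{\pi_k}^2.$$

The third controls the estimator. Here $\mathbb E_k$ conditions on the history up to and including the first state of episode $k$.

**Lemma 7.** *At every state $s$,*

$$\|\mathbb E_k\hat\beta_k-\beta_k\|_\infty\le4\epsilon C,\qquad\mathbb E_k\|\hat\beta_k-\beta_k\|_{\pi_k}^2\le\frac{7C^3}{B\mu^{\pi_k}(s)}.$$

## 6. Conclusions

Both theorems of Wei et al. (2020) can be proved without the auxiliary objects of the original analyses. For Optimistic Q-learning, identity (2) turns optimism alone into a lower bound on the reward collected. For MDP-OOMD, conditioning on the rollout start times handles the random sample size in the real process. The rates are unchanged. It would be interesting to know whether an analogue of (2) also shortens the analysis of variance-reduced Q-learning, which attains $\widetilde O(\sqrt T)$ regret.

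## A. Omitted Proofs in Section 4

### A.1 Proof of Lemma 2

For each pair $(s,a)$, draw independent states $x_1,x_2,\ldots\sim p(\cdot|s,a)$ in advance, and use $x_\tau$ as the successor at the $\tau$-th visit. Put

$$\xi_\tau=v^*(x_\tau)-(pv^*)(s,a),\qquad Z_1=\xi_1,\qquad Z_\tau=(1-\alpha_\tau)Z_{\tau-1}+\alpha_\tau\xi_\tau.$$

Then $Z_\tau$ is a fixed convex combination of $\xi_1,\dots,\xi_\tau$. Its weights are at most $\alpha_\tau$ by induction, since $(1-\alpha_\tau)\alpha_{\tau-1}=\frac{\tau-1}{H+\tau-1}\alpha_\tau$. Their squares therefore sum to at most $\alpha_\tau\le2H/\tau$. Hoeffding's inequality gives

$$\Pr[Z_\tau+b_\tau<0]\le e^{-16\iota}\le\delta/T^2,$$

and the probability is zero if $\sigma=0$. Since $SA\le T$, with probability at least $1-\delta$ we have $Z_\tau+b_\tau\ge0$ for all pairs and all $\tau\le T$. Assume this event.

Let $U=HJ^*+q^*=(H-1)J^*+r+pv^*$. We show by induction on $t$ that

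$$\hat Q_t\ge U,\qquad\text{and}\qquad Q_t(s,a)\ge U(s,a)+Z_n+b_n\ \text{ whenever }n=n_t(s,a)\ge1.$$

This holds at $t=1$ because $U\le H$. If it holds at $t$, then $v^*\le0$ gives

$$\gamma\hat V_t\ge\gamma(HJ^*+v^*)\ge(H-1)J^*+v^*.$$

So the bracket in the update rule is at least $U(s_t,a_t)+\xi_\tau+b_\tau$. Since $\alpha_1=1$, and $b_{\tau-1}\ge b_\tau$ for $\tau\ge2$, the update yields

$$Q_{t+1}(s_t,a_t)\ge U(s_t,a_t)+Z_\tau+b_\tau\ge U(s_t,a_t).$$

Both claims follow at $t+1$. The inequality $Q_t\ge\hat Q_t$ holds by construction. ∎

### A.2 Proof of Lemma 3

Let $d_t=\hat Q_t(s_t,a_t)-\hat Q_{t+1}(s_t,a_t)$. Each entry of $\hat Q_t$ is nonincreasing and stays in $[0,H]$, so $\sum_td_t\le SAH$.

The action is greedy, so $Q_{t+1}(s_t,a_t)\ge\hat V_t(s_t)-d_t$. Only one entry changes, so $\hat V_t(s_{t+1})\le\hat V_{t+1}(s_{t+1})+d_t$. The $t$-th summand is thus at least $\hat V_t(s_t)-\hat V_{t+1}(s_{t+1})-2d_t$. The sum is at least $H-\hat V_{T+1}(s_{T+1})-2SAH\ge-2SAH$. ∎

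## B. Omitted Proofs in Section 5

### B.1 Proof of Lemma 5

Let $E_n=(P^\pi)^n-\mathbf1(\mu^\pi)^\top$. We measure matrices by their largest row $\ell_1$-norm, which is submultiplicative. Choose $m\le t_{\rm mix}$ with $\|E_m\|\le\frac14$, and let $j=\lfloor n/m\rfloor\ge N/m-1\ge4\log_2T-1$. Since $E_n=(P^\pi)^{n-jm}E_m^{\,j}$,

$$\|E_n\|\le4^{-j}\le4T^{-8}\le\epsilon/t_{\rm hit}\le\epsilon\,\mu^\pi(s').\qquad∎$$

### B.2 Proof of Lemma 6

**One step.** The objective defining $y=x\oplus g$ is strictly concave and tends to $-\infty$ at the boundary. So $y$ is the unique positive probability vector for which

$$\frac1{x(a)}-\frac1{y(a)}-\eta g(a)\quad\text{does not depend on }a. \tag{7}$$

In particular, $(x\oplus g)\oplus h=x\oplus(g+h)$. Put $u(a)=y(a)/x(a)-1$. Taking the inner product of (7) with $y-x$ gives

$$\frac{\|u\|_2^2}{1+\|u\|_2}\le\sum_a\frac{u(a)^2}{1+u(a)}=\eta\langle y-x,g\rangle\le\eta\|u\|_2\|g\|_x.$$

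If $\eta\|g\|_x\le\frac12$, this forces $\|u\|_2\le1$, and hence

$$\|u\|_2\le2\eta\|g\|_x,\qquad\langle y-x,g\rangle\le2\eta\|g\|_x^2. \tag{8}$$

**Stability.** Since $\pi_k=\pi'_k\oplus\hat\beta_{k-1}$, the updates can be written as

$$\pi'_{k+1}=\pi_k\oplus(\hat\beta_k-\hat\beta_{k-1}),\qquad\pi_{k+1}=\pi_k\oplus(2\hat\beta_k-\hat\beta_{k-1}). \tag{9}$$

We always have $\|\hat\beta_k\|_{\pi_k}\le\langle\pi_k,\hat\beta_k\rangle\le C$. Suppose that $\|\hat\beta_{k-1}\|_{\pi_k}\le2C$, which is true for $k=1$. Then both increments in (9) have $\|\cdot\|_{\pi_k}$-norm at most $4C$, so (8) applies to both. It gives $|\pi_{k+1}(a)/\pi_k(a)-1|\le8\eta C\le1$. Hence $\|\hat\beta_k\|_{\pi_{k+1}}\le2C$, which closes the induction.

**Regret.** Taking the inner product of (7) with $w-y$ gives, for any positive $w\in\Delta_A$,

$$\langle w-y,g\rangle=D(w,x)-D(w,y)-D(y,x).$$

We apply this to $\pi'_{k+1}=\pi'_k\oplus\hat\beta_k$ and to $\pi_k=\pi'_k\oplus\hat\beta_{k-1}$, and apply (8) to the first update in (9):

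$$\begin{aligned}\langle z-\pi'_{k+1},\hat\beta_k\rangle&=D(z,\pi'_k)-D(z,\pi'_{k+1})-D(\pi'_{k+1},\pi'_k),\\ \langle\pi'_{k+1}-\pi_k,\hat\beta_{k-1}\rangle&\le D(\pi'_{k+1},\pi'_k),\\ \langle\pi'_{k+1}-\pi_k,\hat\beta_k-\hat\beta_{k-1}\rangle&\le2\eta\|\hat\beta_k-\hat\beta_{k-1}\|_{\pi_k}^2.\end{aligned}$$

The left sides add up to $\langle z-\pi_k,\hat\beta_k\rangle$. Sum over $k$ and use $D(z,\pi'_1)=\frac1\eta\sum_a\ln\frac1{Az(a)}\le\frac{A\ln T}\eta$. ∎

### B.3 Proof of Lemma 7

Fix $k$ and $s$, work under $\mathbb E_k$, and drop the index $k$. Let the trajectory continue forever under $\pi$, so that all $\tau_i$ and $y_i$ are defined. This does not change $\hat\beta$. By construction, $\mathbb E y_i=\beta$ and $\|y_i\|_\pi\le C$.

**Conditioning on the start times.** Put $L_i=\tau_{i+1}-\tau_i$. The chain is at $s$ at each $\tau_i$, and $y_i$ is determined before time $\tau_{i+1}$. By the strong Markov property, $\tau_1,(y_1,L_1),(y_2,L_2),\dots$ are independent. Hence, given the sequence $\boldsymbol\tau=(\tau_1,\tau_2,\dots)$, the count $M$ is fixed and the $y_i$ are independent, each with its conditional law given $L_i$.

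The rollout $y_i$ is complete by time $\tau_i+N+1$, which is $N-1$ steps before $\tau_i+2N$. By Lemma 5, the law of $s_{\tau_i+2N}$ given $y_i$ is within a factor $1\pm\epsilon$ of $\mu^\pi$. Since $L_i-2N$ is the hitting time of $s$ from that state, $\Pr[L_i=\ell\mid y_i]$ is within a factor $1\pm\epsilon$ of a number that depends only on $\ell$. By Bayes' rule,

$$\frac{\Pr[y_i=y\mid L_i=\ell]}{\Pr[y_i=y]}=\frac{\Pr[L_i=\ell\mid y_i=y]}{\Pr[L_i=\ell]}\in[1-3\epsilon,\,1+3\epsilon]$$

for all $y$ and $\ell$ of positive probability. As $y_i\ge0$, it follows that $\|\mathbb E[y_i\mid\boldsymbol\tau]-\beta\|_\infty\le3\epsilon C$. Therefore

$$\|\mathbb E\hat\beta-\beta\|_\infty\le3\epsilon C+C\Pr[M=0]. \tag{10}$$

When $M\ge1$, conditional independence and $M<T$ give

$$\mathbb E\big[\|\hat\beta-\beta\|_\pi^2\mid\boldsymbol\tau\big]\le\frac{C^2}M+9\epsilon^2C^2\le\frac{3C^2}{M+1}. \tag{11}$$

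The final bound also holds when $M=0$, since $\|\beta\|_\pi\le C$.

**Counting rollouts.** Let $m=\lfloor B/(2N)\rfloor$ and consider the checkpoints $N,3N,\dots,(2m-1)N$, all at most $B-N$. Every visit to $s$ up to time $B-N$ lies in an interval $[\tau_i,\tau_i+2N)$ with $i\le M$, and each such interval contains at most one checkpoint. So $M$ is at least the number of checkpoints at which the state is $s$.

By Lemma 5, given the states at earlier checkpoints, the state at each checkpoint is $s$ with probability at least $\theta=(1-\epsilon)\mu^\pi(s)$. Thus $M$ stochastically dominates a $\mathrm{Binomial}(m,\theta)$ variable. Since $m\theta\ge(1-\epsilon)(2\log_2T-1)\ge2\ln T$ and $\frac1{j+1}\binom mj=\frac1{m+1}\binom{m+1}{j+1}$,

$$\Pr[M=0]\le e^{-m\theta}\le\epsilon,\qquad\mathbb E\frac1{M+1}\le\frac1{(m+1)\theta}\le\frac{2N}{(1-\epsilon)B\mu^\pi(s)}.$$

Substituting these into (10) and (11) proves the lemma. ∎
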